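\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Distributed Affine Formation Control of Linear Multi-agent Systems on Localizable Directed Graphs with Finitely Many Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Liu, Shu and Lam showed that stabilizable linear agents can approach a static affine formation under event-triggered communication, without global information, if the graph is undirected and the stress matrix is positive semi-definite of maximal rank. We prove that finitely many broadcasts suffice on every directed signed graph whose follower block is nonsingular, and this condition is necessary. Targets may be static or may move within a known finite-dimensional family of feasible trajectories. With exact arithmetic, reliable links and common time slots, which may be arbitrarily long, each leader broadcasts once and each of the $n_f$ followers at most $2n_f$ times. Convergence is exponential, and is reached in finite time for controllable agents. Versions for unsynchronized checks with unknown bounded delays and for output feedback are given. In the worst case, the time to identify the targets is within one slot of optimal among deterministic anonymous protocols, and the data sent have the optimal order in $n_f$ among protocols with finitely many differentiable messages.
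\end{abstract}

\begin{IEEEkeywords}
Affine formation control, directed graphs, event-triggered control, output-based control, partial realization
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ormation} control of multi-agent systems (MASs) asks a group of vehicles to take up a geometric pattern using local information. In affine formation control, a few leaders select a translated, rotated, scaled or sheared copy of a nominal pattern. The followers must infer their places from signed edge weights, which are collected in a stress matrix.

The basic theory is due to Lin \emph{et al.} \cite{Lin} and Zhao \cite{Zhao}. Directed graphs are treated with continuous information exchange in \cite{Lin,Xu,Fang}. They are harder because the follower block of a directed signed Laplacian can have eigenvalues on both sides of the imaginary axis. The usual protocol may then diverge although the leaders determine the formation uniquely. The remedy in \cite{Lin} is a diagonal scaling chosen from the whole matrix.

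Communication constraints have been considered as well. The event-triggered scheme of \cite{YangYu} gives practical convergence. In \cite{Onuoha}, the sampling period for stationary leaders is limited by the spectrum of the stress matrix. For related problems, adaptive gains remove global parameters from event-triggered consensus \cite{Cheng}, and dynamic triggers give distributed observers a positive minimum inter-event time \cite{LiuLi}. Our starting point is \cite[Theorem 1]{Source}, which achieves affine formation for general linear agents without global information. It needs an undirected graph, a positive semi-definite stress of maximal rank and a static target. It gives no convergence rate and no bound on the number of events, and the accompanying bound on inter-event times has a factor that decays exponentially in time. Directed graphs and moving targets are left there for future work.

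The closest technique comes from finite-time consensus, where a node extrapolates the limit of a linear iteration from a Hankel matrix of its own values \cite{Sundaram,Yuan}. Termination rules for strongly connected digraphs are available \cite{Jiang}. Reference \cite{YangGeorge} applies this extrapolation to linear equations. It uses a convergent iteration with a sufficiently small step on a strongly connected graph and, like \cite{Mou}, exchanges estimates of the entire solution. For a formation, that would require a common numbering of the followers and messages whose dimension grows with the network.

We combine extrapolation with the discrepancy test of the Berlekamp--Massey algorithm \cite{Massey} and with the idea of a predictor shared by sender and receiver, as used in event-triggered learning \cite{Solowjow}. A follower transmits a Markov parameter of a possibly unstable estimator only if its listeners would predict it wrongly. Assuming exact arithmetic and reliable links, we obtain the following results.
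\begin{enumerate}
\item[1)] The graph hypotheses of \cite{Source} are reduced to nonsingularity of the follower block, which is necessary. Targets may move within a known finite-dimensional family. With common time slots of arbitrarily large length, each of the $n_f$ followers broadcasts at most $2n_f$ times over the infinite horizon. Convergence is exponential for stabilizable agents and in finite time for controllable ones.
\item[2)] Communication still stops under unsynchronized checks, unknown bounded delays with ordered delivery, and finitely many changes of commands and weights. For detectable agents, the bound $2n_f$ of the slotted case also holds with sampled output feedback.
\item[3)] The slotted protocol identifies all targets within $2n_f$ slots, while every deterministic anonymous protocol needs $2n_f-1$ in the worst case. It sends $O(n_f)$ real numbers per follower. This worst-case order is unavoidable for protocols with finitely many differentiable messages, even under the hypotheses of \cite{Source}.
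\end{enumerate}

Section \ref{sec:pre} sets up the problem. Section \ref{sec:main} contains the protocols and the lower bounds. Section \ref{sec:ex} works through an example, and Section \ref{sec:con} concludes.

\noindent{\bf Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P=(x^\top Px)^{1/2}$ and $\iota=\sqrt{-1}$. The all-one vector is $\mathbf 1$, and $\mathbf e_j$ is the $j$-th unit vector. A proper rational vector is expanded at infinity as $Y(s)=\sum_{j\ge0}[Y]_js^{-j}$. The least $j$ with $[Y]_j\ne0$ is $\ord Y$, and $\ord 0=\infty$.

\section{Preliminaries}\label{sec:pre}
\subsection{Graph Theory}
Let $G$ be a directed graph on $V=V_l\cup V_f$, with leaders $V_l=\{1,\dots,n_l\}$ and $n_f=n-n_l$ followers. Agent $i$ hears the agents in $\mathcal N_i$ and assigns them real weights $w_{ij}$ of either sign. The matrix $\Omega$ has entries $\Omega_{ii}=\sum_{j\in\mathcal N_i}w_{ij}$, $\Omega_{ij}=-w_{ij}$ for $j\in\mathcal N_i$, and zero elsewhere. Its follower rows are partitioned as $[\Omega_{fl},\Omega_{ff}]$. The degree of the minimal polynomial of $\Omega_{ff}$ is denoted by $n_0$, so that
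\[
n_0\le n_f .
\]

\subsection{Affine Formation}
A nominal configuration consists of points $a_i\in\mathbb R^d$ with
\begin{equation}\label{eq:equil}
\sum_{j\in\mathcal N_i}w_{ij}(a_i-a_j)=0,\quad i\in V_f .
\end{equation}

\begin{definition}[\cite{Zhao}]
A target affine formation has the form $p_i^*(t)=\Upsilon(t)a_i+b(t)$, $i\in V$, with $\Upsilon(t)\in\mathbb R^{d\times d}$ and $b(t)\in\mathbb R^d$.
\end{definition}

\begin{assumption}\label{a1}
The matrix $\Omega_{ff}$ is nonsingular.
\end{assumption}

The targets also satisfy \eqref{eq:equil}. Assumption \ref{a1} therefore gives $p_f^*=-(\Omega_{ff}^{-1}\Omega_{fl}\otimes I_d)p_l^*$, which is affine localizability. In \cite{Source}, $\Omega$ is symmetric and positive semi-definite of rank $n-d-1$, and the leaders affinely span $\mathbb R^d$. These conditions make $\Omega_{ff}$ positive definite \cite{Zhao}.

\subsection{Minimal Partial Realization}
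The following construction is classical \cite{Massey,Gragg}. Given a list $c_1,\dots,c_\ell\in\mathbb R^\kappa$, let $L\ge0$ be the least integer for which some real scalars $\alpha_1,\dots,\alpha_L$ satisfy
\begin{equation}\label{eq:rec}
c_j+\alpha_1c_{j-1}+\dots+\alpha_Lc_{j-L}=0,\quad L<j\le\ell .
\end{equation}
The condition is void for $L\geq\ell$, so $L$ exists. Choose the solution $\alpha$ of least norm, continue the list to all $j>\ell$ by the recurrence, and put
\[
\mathcal M(c_1,\dots,c_\ell)=\sum_{j\ge1}c_js^{-j}.
\]
This is a strictly proper rational vector with denominator $s^L+\alpha_1s^{L-1}+\dots+\alpha_L$. The empty list gives zero.

\begin{lemma}\label{l1}
Let $Y$ be strictly proper, and let $\chi Y$ be polynomial for a monic scalar polynomial $\chi$ of degree $n_0$. If $\hat Y=\mathcal M([Y]_1,\dots,[Y]_\ell)$ for some $\ell\ge0$ and $\ord(\hat Y-Y)>2n_0$, then $\hat Y=Y$.
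\end{lemma}
\begin{proof}
The coefficients of $\chi$ give a recurrence \eqref{eq:rec} of length $n_0$ for the sequence $[Y]_j$. Hence the denominator $\hat\chi$ of $\hat Y$ has degree at most $n_0$. The polynomial vector $\chi\hat\chi(\hat Y-Y)$ then vanishes at infinity, so it is zero.
\end{proof}

\subsection{Problem Statement}
The agents obey
\begin{equation}\label{eq:sys}
\dot p_i=Ap_i+Bu_i,\qquad q_i=Cp_i,\qquad i\in V,
\end{equation}
with $p_i\in\mathbb R^d$, $u_i\in\mathbb R^m$ and $q_i\in\mathbb R^r$.

\begin{assumption}\label{a2}
There are continuous matrix functions $X(t)\in\mathbb R^{d\times\kappa}$ and $U(t)\in\mathbb R^{m\times\kappa}$ with $\dot X=AX+BU$, such that each leader's target is $p_i^*(t)=X(t)v_i$ for a constant command $v_i\in\mathbb R^\kappa$.
\end{assumption}

\begin{remark}\label{r1}
The static targets of \cite{Source} satisfy $(A+BK_0)p_i^*+Bv_i=0$ with $A+BK_0$ Hurwitz. This is Assumption \ref{a2} with $\kappa=m$, $X=-(A+BK_0)^{-1}B$ and $U=K_0X+I_m$. Moving targets are covered too. For double integrators, the leaders' positions may be any linear combinations of finitely many agreed $C^2$ functions of time.
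\end{remark}

Under Assumptions \ref{a1} and \ref{a2}, the followers' targets are $p_i^*=Xv_i$, where
\begin{equation}\label{eq:vf}
v_f=-(\Omega_{ff}^{-1}\Omega_{fl}\otimes I_\kappa)v_l .
\end{equation}

Every agent knows $A,B,C,X,U$ and the design constants, and measures its own state or output. A leader also knows its command. A follower also knows its own weights and the link on which each message arrives. As in the protocol of \cite{Source}, followers have no identifiers, no nominal positions and no information on the size or spectrum of the network. Links do not lose or corrupt messages, and arithmetic is exact (see Remark \ref{r3}). Except in Theorem \ref{th2}, time is divided into common slots of length $h$, and a message sent at $kh$ is usable from $(k+1)h$ on.

The objective is $p_i(t)-p_i^*(t)\to0$ for all $i\in V$, with finitely many broadcasts.

\section{Main Results}\label{sec:main}
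We treat state feedback first, then output feedback, and finally the limits that apply to other protocols.

\subsection{State-based Event-triggered Affine Formation}
Choose any $h>0$ such that no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\iota/h$. Only countably many values are excluded. Put $A_h=e^{Ah}$ and $B_h=\int_0^he^{At}B\,dt$. Such sampling preserves controllability and observability \cite[Ch.~3]{Chen}. By the Kalman decomposition, it also preserves stabilizability and detectability.

For stabilizable $(A,B)$, choose $K$ such that $\Phi=A_h+B_hK$ is Schur, and let $P\succ0$ solve $\Phi^\top P\Phi-P=-I_d$. Then fix $\sigma\ge0$ and $\rho\in(0,1)$ with
\begin{equation}\label{eq:rho}
\|P^{1/2}\Phi P^{-1/2}\|+\sigma\|P^{1/2}B_h\|\le\rho .
\end{equation}

Each agent $j$ has a \emph{model} $\hat Y_j(s)$, and every follower that hears $j$ keeps a copy of it. A leader broadcasts $v_j$ at $t=0$, and its model is the constant $\hat Y_j=v_j$. A follower's model is $\mathcal M$ of a list that is initially empty.

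At its $k$-th check, at time $kh$ with $k\ge1$, follower $i$ uses its copies to compute
\begin{equation}\label{eq:theta}
\Theta_i=\hat Y_i+\frac1s\sum_{j\in\mathcal N_i}w_{ij}(\hat Y_i-\hat Y_j),\qquad \ell_i=\ord\Theta_i .
\end{equation}
For a design constant $\gamma\in(0,1]$, an event occurs if and only if
\begin{equation}\label{eq:trig}
\ell_i\le k^\gamma .
\end{equation}
The follower then broadcasts $\ell_i$ and $c=[\hat Y_i-\Theta_i]_{\ell_i}\in\mathbb R^\kappa$, and performs the update
\begin{equation}\label{eq:upd}
\hat Y_i\leftarrow\mathcal M\big([\hat Y_i]_1,\dots,[\hat Y_i]_{\ell_i-1},c\big).
\end{equation}
Its listeners apply the same update to their copies on reception.

At each time $kh$, $k\ge0$, after any update, agent $i$ sets its command estimate to $y_i=\hat Y_i(0)$. If zero is a pole of $\hat Y_i$, it keeps the previous estimate. Its input is
\begin{equation}\label{eq:u}
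u_i(t)=U(t)y_i+\hat u_i .
\end{equation}
The term $\hat u_i$ starts at zero. With $e_i=p_i-Xy_i$, it is changed only at the times $kh$, according to
\begin{equation}\label{eq:utrig}
\hat u_i\leftarrow Ke_i\quad\text{if}\quad\|\hat u_i-Ke_i\|>\sigma\|e_i\|_P .
\end{equation}

For the analysis, put $Y_j=v_j$ for $j\in V_l$ and
\begin{equation}\label{eq:Y}
Y_f(s)=-\big((sI+\Omega_{ff})^{-1}\Omega_{fl}\otimes I_\kappa\big)v_l .
\end{equation}
This is the transfer function, applied to $v_l$, of the compensation estimator of \cite{Source} with unit gains and continuous communication. That estimator may be unstable, but \eqref{eq:vf} still gives $Y_i(0)=v_i$. The minimal polynomial of $-\Omega_{ff}$ clears the denominators in \eqref{eq:Y}, so Lemma \ref{l1} applies to each follower's $Y_i$. We write $\Delta_j=\hat Y_j-Y_j$ for the error of a model or of a copy.

\begin{lemma}\label{l2}
Let $\mu\ge1$. Suppose that, at a check of follower $i$, its model and all the copies it holds satisfy $\ord\Delta_j\ge\mu$. Then $\ell_i\ge\mu$, with equality if and only if $[\Delta_i]_\mu\ne0$. If an event occurs, the updated model satisfies $\ord\Delta_i\ge\mu+1$.
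\end{lemma}
\begin{proof}
By \eqref{eq:Y}, $sY_i+\sum_jw_{ij}(Y_i-Y_j)=0$. Hence
\[
\Theta_i=\Delta_i+\frac1s\sum_{j\in\mathcal N_i}w_{ij}(\Delta_i-\Delta_j).
\]
The last term has order at least $\mu+1$. Thus $\ell_i\ge\mu$ and $[\Theta_i]_\mu=[\Delta_i]_\mu$. If $\ell_i=\mu$, then $c=[Y_i]_\mu$, so \eqref{eq:upd} corrects coefficient $\mu$ and keeps the earlier ones. If $\ell_i>\mu$, the coefficients up to $\mu$ are already correct, and \eqref{eq:upd} keeps them.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{th1}
Let Assumption \ref{a2} hold and let $(A,B)$ be stabilizable. If Assumption \ref{a1} holds, the protocol \eqref{eq:theta}--\eqref{eq:utrig} with $\gamma=1$ has the following properties for all commands and initial states.
\begin{enumerate}
\item[(i)] Each leader broadcasts once. Each follower broadcasts only at times in $\{h,2h,\dots,2n_0h\}$, hence at most $2n_f$ times. For $t\ge2n_0h$, all models are constant and $y_i=v_i$.
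\item[(ii)] There is a constant $\beta$, independent of the network, such that for $t\ge t_0=2n_0h$,
\[
\|p_i(t)-p_i^*(t)\|\le\beta\rho^{(t-t_0)/h}\|p_i(t_0)-p_i^*(t_0)\| .
\]
\item[(iii)] If $(A,B)$ is controllable, $K$ is chosen to make $\Phi$ nilpotent, and $\sigma=0$, then $p_i(t)=p_i^*(t)$ for all $t\ge(2n_0+d)h$.
\end{enumerate}
Conversely, suppose that Assumption \ref{a1} fails and that $\Upsilon$ is constant and nonzero. Then no protocol with the stated information meets the objective for all nominal configurations that satisfy \eqref{eq:equil} and have the given leader positions.
\end{theorem}
\begin{proof}
We claim that, after the updates at time $kh$, every follower has $\ord\Delta_i\ge k+1$ and a list of length at most $k$. For $k=0$ this holds because $\hat Y_i=0$ and $Y_i$ is strictly proper.

Suppose it holds for $k-1$. At time $kh$, the copies equal the models of time $(k-1)h$, and the copies of leaders are exact. Lemma \ref{l2} applies with $\mu=k$. If $[\Delta_i]_k=0$, then $\ell_i>k$, no event occurs, and the claim already holds. Otherwise $\ell_i=k$, an event occurs, and the update establishes the claim.

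At $k=2n_0$, each list therefore consists of true coefficients of $Y_i$, and $\ord\Delta_i>2n_0$. Lemma \ref{l1} gives $\hat Y_i=Y_i$, so $y_i=v_i$. At the next check all copies are exact and every $\Theta_i$ is zero. No model changes, and the same holds at all later checks. This proves (i).

For $t\ge t_0$ we have $e_i=p_i-p_i^*$, and Assumption \ref{a2} gives $\dot e_i=Ae_i+B\hat u_i$. After the test \eqref{eq:utrig} at time $kh\ge t_0$, the vector $\epsilon_i=\hat u_i-Ke_i(kh)$ satisfies $\|\epsilon_i\|\le\sigma\|e_i(kh)\|_P$. Since
\begin{equation}\label{eq:step}
e_i((k+1)h)=\Phi e_i(kh)+B_h\epsilon_i,
\end{equation}
condition \eqref{eq:rho} yields $\|e_i((k+1)h)\|_P\le\rho\|e_i(kh)\|_P$. Within the slot, $\|\hat u_i\|$ and hence $\|e_i(t)\|$ are bounded by a fixed multiple of $\|e_i(kh)\|$. This proves (ii). In case (iii), $\epsilon_i=0$ and $\Phi^d=0$, so $e_i$ and $\hat u_i$ vanish from time $t_0+dh$ on.

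For the converse, choose $\xi\ne0$ with $\Omega_{ff}\xi=0$, and $\eta\in\mathbb R^d$ with $\Upsilon\eta\ne0$. Replacing $a_i$ by $a_i+\xi_i\eta$ for $i\in V_f$ preserves \eqref{eq:equil} and all data available to the agents. The trajectories are therefore unchanged, but some target is shifted by a nonzero constant. The objective fails for one of the two configurations.
\end{proof}

\begin{remark}
By Remark \ref{r1}, Theorem \ref{th1} covers every system and target of \cite[Theorem 1]{Source}, and the inputs are then piecewise constant. Since $\ell_i=k$ at every event, the index need not be sent, and a message consists of $\kappa=m$ numbers. No follower ever has to decide that it has finished. This matters because a follower that hears no leader has $[Y_i]_1=0$, so stopping at the first singular Hankel matrix would be premature.
\end{remark}

\begin{remark}\label{r3}
Two points concern implementation in the setting of Theorem \ref{th1}.

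(1) Only weights and commands enter \eqref{eq:theta}--\eqref{eq:upd}, so sensor noise cannot cause broadcasts. Suppose these data are integer multiples of $2^{-\omega}$ and $\sum_j|w_{ij}|\le W$. The vector sent at time $kh$ is $[Y_i]_k=-\sum_jw_{ij}([Y_i]_{k-1}-[Y_j]_{k-1})$. Its entries are multiples of $2^{-\omega(k+1)}$ and are bounded by $(2W)^k\|v_l\|$. Messages thus have finitely many bits, and \eqref{eq:theta}--\eqref{eq:upd} can be executed exactly in rational arithmetic. The cost, compared with \cite{Source}, is a stored list of up to $2n_0$ vectors per model.

(2) Early estimates $\hat Y_i(0)$ can be large. To limit them, project $y_i$ at time $kh$ onto the ball of radius $2^k\max_{j\le k}\|[\hat Y_i]_j\|$ about the origin. The messages are unchanged. The radius for $k<2n_0$, and \eqref{eq:vf} afterwards, give $\sup_t\|y_i\|\le\beta'\|v_l\|$ with $\beta'$ depending only on $\Omega$. Since $\Omega_{ff}^{-1}$ is a polynomial in $\Omega_{ff}$ of degree below $n_0$, $v_i$ is a fixed linear combination of $[Y_i]_1,\dots,[Y_i]_{n_0}$. The projection is therefore inactive after a number of slots that depends only on $\Omega$, though it may exceed $2n_0$.
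\end{remark}

Next we drop the common slots. A late message can now be mistaken for silence, so wrong coefficients may be sent and may travel around a cycle. Taking $\gamma<1$ lets the corrections overtake them, in the spirit of the growing time-outs of \cite{Dwork}.

\begin{theorem}\label{th2}
Let $(A,B)$ be stabilizable and $0<\gamma<1$. Suppose that:
\begin{enumerate}
\item[(a)] follower $i$ makes its $k$-th check at $t_k^i$, where $t_0^i=0$ and $h\le t_k^i-t_{k-1}^i\le\bar h$;
\item[(b)] each link delivers its messages in order, with delays below $\bar\tau$, and copies start at zero;
\item[(c)] commands and weights on the fixed graph change finitely often, and not after a time $t_c\ge0$; leaders broadcast each new command, and the final data satisfy Assumptions \ref{a1} and \ref{a2}.
\end{enumerate}
The agents do not know $\bar h$, $\bar\tau$ or $t_c$. Then there is a time
\[
t^*\le t_c+\beta_1\big(n_0^{1/\gamma}+t_c^\gamma\big),
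\]
with $\beta_1$ depending only on $h,\bar h,\bar\tau,\gamma$, after which $\hat Y_i=Y_i$ and nobody broadcasts. Each follower broadcasts at most $t^*/h$ times, at least $h$ apart. If each agent updates $y_i$ and $\hat u_i$ with period $h$ and any phase, then $p_i-p_i^*\to0$ exponentially.
\end{theorem}
\begin{proof}
Define $Y_j$ and $n_0$ from the final data. Put $T=\bar h+\bar\tau$ and
\[
T_\mu=t_c+\bar h\big\lceil(2n_0)^{1/\gamma}\big\rceil+\mu T,\qquad\mu\ge1 .
\]
Every check after $T_1$ has $k^\gamma\ge2n_0$, and all copies of leaders are exact from $T_1$ on. By \eqref{eq:trig}, a follower's list has length at most $k^\gamma$ at its $k$-th check, and at most $(t/h)^\gamma$ at time $t$.

We show by induction that all models and copies satisfy $\ord\Delta_j\ge\mu$ for $t\ge T_\mu$. For $\mu=1$ this follows from strict properness. Assume it for $\mu$. Follower $i$ has a check, say the $k$-th, in $(T_\mu,T_\mu+\bar h]$. Suppose that $[\Delta_i]_\mu\ne0$ there. If $\mu>k^\gamma$, then $\mu>2n_0$ and the list is shorter than $\mu$, so it contains only true coefficients. Lemma \ref{l1} would give $\Delta_i=0$, a contradiction. Hence $\ell_i=\mu\le k^\gamma$ by Lemma \ref{l2}, and an event occurs.

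In either case $\ord\Delta_i\ge\mu+1$ after this check, and by Lemma \ref{l2} later checks preserve this. By (b), a copy at time $t$ equals the sender's model at some time in $[t-\bar\tau,t]$. All copies thus inherit the property from $T_{\mu+1}$ on, which completes the induction.

Now choose $\mu>\max\{2n_0,(T_{\mu+1}/h)^\gamma\}$. Because
\[
(T_{\mu+1}/h)^\gamma\le(T_1/h)^\gamma+(\mu T/h)^\gamma
\]
and $\gamma<1$, this is possible with $\mu=O(n_0+t_c^\gamma)$, where the constant depends only on $h,\bar h,\bar\tau,\gamma$. Throughout $[T_\mu,T_{\mu+1}]$, every list is shorter than $\mu$ and $\ord\Delta_i\ge\mu>2n_0$. By Lemma \ref{l1}, every model is exact on this whole interval.

An event changes coefficient $\ell_i$ of a model, so no event occurs in $(T_\mu,T_{\mu+1}]$. At $t^*=T_{\mu+1}$ all messages have arrived and all copies are exact. Every $\Theta_i$ is zero from then on. This $t^*$ obeys the stated bound. The count and spacing of broadcasts follow from (a), and convergence follows from \eqref{eq:step} as before.
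\end{proof}

\subsection{Output-based Event-triggered Affine Formation}
Suppose that agent $i$ measures only the samples $q_i(kh)$. It runs the observer
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot z_i&=Az_i+Bu_i\quad\text{between samples},\\
z_i(kh)&=z_i(kh^-)+F\big(Cz_i(kh^-)-q_i(kh)\big).
\end{aligned}
\end{equation}
Here $F$ is chosen so that $\Psi=A_h+A_hFC$ is Schur. This is possible for detectable $(A,C)$, since $A_h$ is invertible. In \eqref{eq:utrig}, $e_i$ is replaced by $z_i-Xy_i$.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1} and \ref{a2} hold, let $(A,B,C)$ be stabilizable and detectable, and let $\gamma=1$. The output-based protocol satisfies Theorem \ref{th1}(i), and $p_i-p_i^*\to0$ exponentially. If $(A,B,C)$ is controllable and observable, $\Phi$ and $\Psi$ are chosen nilpotent, and $\sigma=0$, then $p_i(t)=p_i^*(t)$ for $t\ge(\max\{2n_0,d\}+d)h$.
\end{theorem}
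\begin{proof}
The messages do not depend on measurements, so Theorem \ref{th1}(i) is unaffected. The error $\delta_i=z_i-p_i$ satisfies $\delta_i((k+1)h^-)=\Psi\delta_i(kh^-)$ and decays exponentially. For $k\ge2n_0$,
\[
e_i((k+1)h)=\Phi e_i(kh)+B_hK\delta_i(kh)+B_h\epsilon_i,
\]
where $\|\epsilon_i\|\le\sigma\|e_i(kh)+\delta_i(kh)\|_P$. By \eqref{eq:rho}, there is a constant $\beta_2$ with
\[
\|e_i((k+1)h)\|_P\le\rho\|e_i(kh)\|_P+\beta_2\|\delta_i(kh)\| .
\]
This gives exponential decay at the samples. Within a slot, $\|e_i(t)\|$ is at most a fixed multiple of $\|e_i(kh)\|+\|\delta_i(kh)\|$. In the nilpotent case, $\delta_i=0$ from time $dh$ on. The proof of Theorem \ref{th1}(iii) then applies from time $\max\{2n_0,d\}h$.
\end{proof}

\subsection{Lower Bounds on Time and Communication}
In this subsection, the leaders' targets are fixed and constant, with $p_1^*\ne p_2^*$, and all initial states are zero.

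Theorem \ref{th1} identifies the targets by time $2n_fh$. The next result shows that at most one slot can be saved. It uses indistinguishability in anonymous networks \cite{Angluin}, together with two periodic words that share a long prefix, as in \cite{Fine}.

\begin{theorem}\label{th4}
Let $n_f\ge3$. Consider a deterministic slotted protocol in which all followers run the same algorithm without identifiers. They may know $n_f$ and send messages of any size. There are two networks satisfying Assumption \ref{a1} and a follower that behaves identically in both on $[0,(2n_f-1)h)$, although its targets differ.
\end{theorem}
\begin{proof}
Write $N=n_f$ and call the followers $f_1,\dots,f_N$. All weights are one, and leaders hear nobody. For $j<N$, follower $f_j$ hears $f_{j+1}$ and leader 1. Follower $f_N$ hears leader 2, and also hears $f_1$ in the first network and $f_2$ in the second. Both matrices $\Omega_{ff}$ are strictly diagonally dominant, hence nonsingular.

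Let $\pi_1=f_1$, and let $\pi_{k+1}$ be the follower heard by $\pi_k$. Then $\pi_k$ hears leader 2 for $k=N,2N,3N,\dots$ in the first network, and for $k=N,2N-1,3N-2,\dots$ in the second. By \eqref{eq:equil}, each follower's target is the mean of the targets of the two agents it hears. The target of $f_1$ is therefore $p_1^*+x(p_2^*-p_1^*)$, where $x$ is the sum of $2^{-k}$ over these indices. This gives $x=1/(2^N-1)$ and $x=1/(2^N-2)$, respectively.

We claim that $\pi_k$ has the same history in both networks on $[0,(\mu+1)h)$ whenever $k+\mu\le2N-1$. For $\mu=0$, no message is usable yet and all followers have the same data. Assume the claim for $\mu$, and let $k+\mu+1\le2N-1$. Then $k\le2N-2$, so $\pi_k$ hears the same leader in both networks. By hypothesis, $\pi_{k+1}$ sends the same messages at $0,\dots,\mu h$. Thus $\pi_k$ has the same information before $(\mu+2)h$, which proves the claim. Finally, take $k=1$ and $\mu=2N-2$.
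\end{proof}

To count transmitted numbers, we parametrize networks by $R=\Omega_{ff}$. Fix a linear functional $\varphi$ and weights $w_{ij}$, for $i\in V_f$ and $2\le j\le n_l$, such that $\sum_{j=2}^{n_l}w_{ij}\varphi(p_j^*-p_1^*)=1$. The remaining weights of follower $i$ are then affine functions of its row of $R$. By \eqref{eq:equil}, the numbers $x_i=\varphi(p_i^*-p_1^*)$, $i\in V_f$, satisfy
\[
Rx=\mathbf 1 .
\]
Let $\mathcal F_1$ be the family of all nonsingular $R$. For $n_f=4k$, let $\mathcal F_2$ consist of the matrices
\[
R=\begin{bmatrix}R_1&-I_{2k}\\-I_{2k}&R_2\end{bmatrix},\qquad R_J=R_J^\top\succ I_{2k},\quad J=1,2 .
\]
These are positive definite. With $d+1$ affinely independent leaders, setting $\Omega_{lf}=\Omega_{fl}^\top$ and $\Omega_{ll}=\Omega_{fl}^\top R^{-1}\Omega_{fl}$ gives a positive semi-definite stress of rank $n-d-1$. Thus $\mathcal F_2$ meets the graph hypotheses of \cite{Source}.

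Some regularity is needed, since one real number can encode many. We use the differentiable message model of \cite{Abelson}. For a restricted class of two-party protocols, a quadratic bound for matrix inversion was proved by algebraic methods in \cite{Luo}.

\begin{definition}
A deterministic protocol is \emph{regular} on a nonempty relatively open set $\mathcal W$ of a family if, for all $R\in\mathcal W$, it transmits real numbers $\zeta_1,\dots,\zeta_M$ as follows. The number $M$ and the senders are fixed. Each $\zeta_\mu$ is a $C^1$ function of $\zeta_1,\dots,\zeta_{\mu-1}$ and, if its sender is a follower, of that follower's weights. Broadcast times that vary with $R$ count as transmitted numbers.
\end{definition}

Here the agents may have identifiers and hear all messages. A follower's motion is determined by its weights and $\zeta_1,\dots,\zeta_M$.

\begin{theorem}\label{th5}
Let a protocol be regular on $\mathcal W$ and meet the objective for all $R\in\mathcal W$.
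\begin{enumerate}
\item[(a)] If $\mathcal W$ is open in $\mathcal F_1$ and $n_f\ge2$, some follower sends at least $n_f$ numbers, and the followers together send at least $n_f(n_f+1)/2$.
\item[(b)] If $n_f=4k$ and $\mathcal W$ is open in $\mathcal F_2$, some follower sends more than $n_f/16$ numbers.
\end{enumerate}
\end{theorem}
\begin{proof}
Group the followers into parties: single followers in (a), and the two halves in (b). The parameter of party $J$ is its row in (a) and $R_J$ in (b). Let $\mathcal D_J$ be the space of variations of $R$ that change only this parameter, with the trace inner product.

Consider those of the first $\mu$ message functions that belong to $J$. Let $\mathcal L_J^\mu\subset\mathcal D_J$ be the span of their partial gradients with respect to the parameter of $J$. This space depends only on that parameter and on $\zeta_1,\dots,\zeta_\mu$. Party $J$ sends at least $\dim\mathcal L_J^\mu$ numbers. By the chain rule and induction on $\mu$, a direction $\Xi\in\mathcal D_J$ annihilates the differentials of $\zeta_1,\dots,\zeta_\mu$ if and only if $\Xi\perp\mathcal L_J^\mu$. Define
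\[
S_J^\mu=\{\Xi x:\ \Xi\in\mathcal D_J,\ \Xi\perp\mathcal L_J^\mu\}.
\]
Both $\dim\mathcal L_J^\mu$ and $\dim\mathcal L_J^\mu+\dim S_J^\mu$ are ranks of matrices continuous in $R$. After shrinking $\mathcal W$, all these dimensions are constant. We use three facts.

(F1) $\dim S_J^\mu$ changes only when $J$ sends a number, and then drops by at most one. This follows from the definition.

(F2) Every vector of $R^{-1}S_J^\mu$ is the initial velocity of $x$ along a curve through $R$ on which only the parameter of $J$ varies and $\zeta_1,\dots,\zeta_\mu$ are constant. This follows from the constant rank theorem, since the derivative of $x$ in direction $\Xi$ is $-R^{-1}\Xi x$. Along this curve, $\mathcal L_I^\mu$ is constant for $I\ne J$.

(F3) $S_J^M=\{0\}$. Indeed, on the curves of (F2) with $\mu=M$, the followers outside $J$ keep their motions and hence their targets. Their entries in $R^{-1}S_J^M$ therefore vanish. In (a), shrink $\mathcal W$ so that $R^{-1}$ has no zero entry. In (b), the off-diagonal blocks of $R^{-1}$ are $(R_2R_1-I)^{-1}$ and its transpose, which are invertible. As $S_J^M$ is supported on the entries of $J$, it is zero in both cases.

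(a) Identify $\mathcal D_i$ with $\mathbb R^{n_f}$. Then $S_i^\mu=\{0\}$ if $x\in\mathcal L_i^\mu$, and $S_i^\mu=\mathbb R\mathbf e_i$ otherwise. Let $\mu_i$ be the first index with $S_i^{\mu_i}=\{0\}$. It exists by (F3) and is positive because $x\ne0$. By (F1) these indices are distinct, so we may number the followers with $\mu_1<\dots<\mu_{n_f}$.

For $j>i$, apply (F2) to follower $j$ at index $\mu_i$. Along the curve, $x$ stays in the fixed space $\mathcal L_i^{\mu_i}$, which therefore contains the velocity $R^{-1}\mathbf e_j$. It also contains $x=R^{-1}\mathbf 1$. These $n_f-i+1$ vectors are linearly independent. Follower $i$ thus sends at least $n_f-i+1$ numbers, which proves (a).

(b) Write $x=(x^1,x^2)$ and regard $S_J^\mu$ as a subspace of $\mathbb R^{2k}$. If $x^1=0$, then $R_2\mathbf 1=-\mathbf 1$, which is impossible. Likewise $x^2\ne0$, so $\dim S_J^0=2k$. By (F1) and (F3), there is a first $\mu$ at which one of the two dimensions equals $k$. By symmetry, assume $\dim S_1^\mu=k\le\dim S_2^\mu$.

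Apply (F2) to party 2. The resulting velocities of $x^1$ span at least $k$ dimensions, so the values of $x^1$ on the curves do too. Hence there are $k$ points of $\mathcal W$ with the same space $\mathcal L=\mathcal L_1^\mu$ and linearly independent values $g_1,\dots,g_k$ of $x^1$.

Let $Z_j$ be the $k$-dimensional orthogonal complement of $S_1^\mu$ at the $j$-th point. For $z\in Z_j$, we have $z^\top\Xi g_j=0$ for all symmetric $\Xi\perp\mathcal L$. Thus $zg_j^\top+g_jz^\top\in\mathcal L$. The matrices $H=\sum_jz_jg_j^\top$ with $z_j\in Z_j$ form a space of dimension $k^2$, and $H\mapsto H+H^\top$ maps it into $\mathcal L$. The kernel consists of skew-symmetric matrices whose row and column spaces lie in the span of the $g_j$. Its dimension is at most $k(k-1)/2$.

Therefore $\dim\mathcal L\ge k(k+1)/2$. One of the $2k$ followers of party 1 sends at least $(k+1)/4>n_f/16$ numbers.
\end{proof}

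\begin{remark}
Suppose that, for each $R$, a protocol produces its messages and their times by finitely many arithmetic operations and comparisons. It has countably many computation paths, each followed on a semialgebraic set. One of these sets has positive measure and hence an interior point. The message functions are rational near that point, so the protocol is regular there. This applies to the protocol of Theorem \ref{th1}, in which a follower sends at most $2\kappa n_f$ numbers. Its worst-case load per follower is thus within a factor $2\kappa$ of the best in this class.
\end{remark}

\section{Numerical Example}\label{sec:ex}
The values in this section are exact. Take $A=0$, $B=X=I_2$, $U=0$, $K=-I_2/h$ and $\sigma=0$. The three leaders have $v_1=(0,0)$, $v_2=(7,0)$ and $v_3=(0,7)$. Three followers form a directed cycle, with
\[
w_{45}=w_{56}=w_{64}=2,\qquad w_{41}=w_{52}=w_{63}=-1 .
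\]
Then $\det(sI+\Omega_{ff})=s^3+3s^2+3s-7$, so Assumption \ref{a1} holds. The targets are $v_4=(2,4)$, $v_5=(1,2)$ and $v_6=(4,1)$.

The estimator of \cite{Source} fails on this graph even with continuous communication. Its errors obey $\dot{\tilde y}_4=d_4(t)(2\tilde y_5-\tilde y_4)$ and the cyclic analogues, with gains $d_i(t)>0$. If the first coordinates of the three errors start positive, their minimum never decreases.

\begin{table}[t]
\centering
\caption{All follower broadcasts in the example}
\label{tab}
\begin{tabular}{cccc}
\toprule
Time&Follower 4&Follower 5&Follower 6\\
\midrule
$h$&none&$(-7,0)$&$(0,-7)$\\
$2h$&$(-14,0)$&$(7,-14)$&$(0,7)$\\
$3h$&$(28,-28)$&$(-7,28)$&$(-28,-7)$\\
$4h$&$(-42,84)$&$(-49,-42)$&$(84,-49)$\\
$5h$&$(-56,-168)$&$(217,-56)$&$(-168,217)$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} lists the broadcasts under Theorem \ref{th1}. Follower 4 is silent at time $h$ because its first coefficient is zero, as predicted. At time $5h$, each list has the unique shortest recurrence $\alpha=(3,3,-7)$, and
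\[
y_i=-\tfrac17\big([Y_i]_3+3[Y_i]_2+3[Y_i]_1\big)=v_i .
\]
All agents are at their targets from time $6h$ on. Including the leaders, the network makes 17 broadcasts in total, for every $h>0$ and all initial states.

\section{Conclusions}\label{sec:con}
For stabilizable linear agents and targets in a known finite-dimensional feasible family, nonsingularity of the follower block is the exact graph condition for affine formation without global information. With common slots, at most $2n_f$ broadcasts per follower suffice. The worst-case identification time and the order of the data volume are essentially optimal within the protocol classes of Theorems \ref{th4} and \ref{th5}.

The protocol needs reliable links, exact arithmetic on weights and commands, and memory that grows with $n_0$. We leave open whether the factor $2\kappa$ can be reduced, and whether a linear number of broadcasts is possible when the delay bound is unknown.

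\end{document}
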